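# How Many Independent Observations Is a φ-Mixing Sample Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for iid data are usually carried over to mixing data by keeping well-separated observations. When the mixing coefficients decay like $k^{-a}$, this leaves about $n^{a/(a+1)}$ of the $n$ observations. We show that randomizing the retained positions leaves $n^{(a+1)/(a+2)}$ nearly independent observations for non-stationary $\varphi$-mixing data, and $n^{(a+2)/(a+3)}$ if the data are also $\varphi$-mixing backwards in time. Even arbitrarily slow $\varphi$-mixing leaves $n^{1/2-o(1)}$. These exponents are optimal among all procedures: we determine, up to constants, the minimax error of simulating an iid sample from the target distribution.

## 1 Introduction

Most guarantees in learning theory are proved for independent and identically distributed (iid) data. The standard device for extending them to time series is the blocking lemma: $m$ observations that are $q$ steps apart are within total variation distance $(m-1)\beta(q)$ of being independent (Eberlein, 1984; Yu, 1994). It underlies many generalization bounds for mixing data (Mohri and Rostamizadeh, 2010; Kuznetsov and Mohri, 2017).

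Do, Nguyen and Ho (2023) consider a single $\varphi$-mixing sequence whose marginals converge to a target distribution $\Pi$, and adapt the neural network bound of Bartlett et al. (2017) to it. Such an adaptation must be redone for each new guarantee, and it is delicate. For example, their Lemma 1 exchanges single coordinates between two copies of the sample, which need not preserve the joint law of dependent data. We use their setting but none of their results.

This paper asks how many iid observations from $\Pi$ can be produced from such a sample, without knowing its law. Every iid guarantee, for every algorithm, then applies at that sample size. We find that the blocking lemma gives the right answer for $\beta$-mixing data, but not for $\varphi$-mixing data. After a random perturbation of the retained positions, its error term gains a factor $1/q$ for each direction of time in which the data are $\varphi$-mixing. We also prove that no procedure gains more.

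## 2 Setting and main results

**Setting:** The observations $Z_1,\dots,Z_n$ take values in $\mathcal Z=\mathbb R^d\times\{1,\dots,K\}$, or in any uncountable standard Borel space. Write $P$ for their joint law and $P_S$ for the law of $Z_S=(Z_i)_{i\in S}$. The drift from the target distribution is $\mu_i=\|P_i-\Pi\|_{\rm TV}$.

**Definition 1.** The forward and backward $\varphi$-mixing coefficients are
$$\varphi(k)=\sup_t\operatorname*{ess\,sup}\big\|\mathrm{Law}(Z_{\ge t+k}\mid Z_{\le t})-\mathrm{Law}(Z_{\ge t+k})\big\|_{\rm TV},$$
$$\varphi^{\leftarrow}(k)=\sup_t\operatorname*{ess\,sup}\big\|\mathrm{Law}(Z_{\le t}\mid Z_{\ge t+k})-\mathrm{Law}(Z_{\le t})\big\|_{\rm TV}.$$
Replacing the essential supremum by an expectation in either formula gives $\beta(k)$. Let $r:\mathbb N\to[0,1]$ be non-increasing with limit $0$. The data are of

- *type $(0,r)$* if $\beta\le r$,
- *type $(1,r)$* if $\varphi\le r$,
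- *type $(2,r)$* if $\varphi\le r$ and $\varphi^{\leftarrow}\le r$.

We measure errors by the squared Hellinger distance $h^2(Q,Q')=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It satisfies $h^2\le\|Q-Q'\|_{\rm TV}\le\sqrt2\,h$ and, for every event $F$,
$$\big|\sqrt{Q(F)}-\sqrt{Q'(F)}\big|\le\sqrt2\,h(Q,Q').\tag{1}$$
Hence a guarantee that fails with probability $\delta$ under $Q'$ fails with probability at most $2\delta+4h^2$ under $Q$.

**Main results:** Our procedure needs no information about the law of the data.

**Definition 2.** Let $n\ge2m$ and $q=\lfloor n/(2m)\rfloor$. For $w=1,\dots,m$, the $w$-th *window* is $\{(2w-1)q+1,\dots,2wq\}$. Draw $J_w$ uniformly from this window, independently of the other draws and of the data. The *jittered subsample* is $Z_J=(Z_{J_1},\dots,Z_{J_m})$.

We write $P_J$ for its law given $J$, and $\mathrm{Law}(Z_J)$ for its unconditional law. Put
$$\Gamma(q)=\exp\Big(30\sum_{0\le i\le\log_2q}\sqrt{r(2^i)}\Big).$$
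Since $r\to0$, we always have $\Gamma(q)=q^{o(1)}$. Moreover, $\Gamma$ is bounded when
$$\sum_{i\ge0}\sqrt{r(2^i)}<\infty.\tag{2}$$
This condition holds for every polynomial rate, and even for $r(k)=O((\log k)^{-3})$.

**Theorem 1.** *Let the data be of type $(s,r)$ with $s\in\{0,1,2\}$. There is a constant $C$, depending only on $r$, such that*
$$\mathbb E_J\,h^2\big(P_J,\;P_{J_1}\otimes\dots\otimes P_{J_m}\big)\le C\,m\,\beta(q)\Big(\frac{\Gamma(q)}q\Big)^s.\tag{3}$$
*Consequently,*
$$h^2\big(\mathrm{Law}(Z_J),\Pi^{\otimes m}\big)\le2C\,m\,\beta(q)\Big(\frac{\Gamma(q)}q\Big)^s+\frac{8m}n\sum_{i=1}^n\mu_i.\tag{4}$$

**Remark 2.1.** The case $s=0$ is the blocking lemma. For $s=1,2$, the right side of (3) tends to zero when $m\le n^{s/(s+1)-\epsilon}$, however slowly $r$ decays. Random sampling times are known to preserve mixing (Brandes et al., 2020), whereas Theorem 1 shows a polynomial gain. A recent preprint (arXiv:2612.49079) studies the near-independence of subsamples drawn without knowledge of the dependence network. Here the use of the time order is essential. A uniformly random subsample contains adjacent observations once $m\gg\sqrt n$, so it can fail at that size even for 1-dependent data.

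Next we compare jittering with all other procedures. A *procedure* is a Markov kernel $T$ from $\mathcal Z^n$ to $\mathcal Z^m$, and $TP$ is the law of its output. It may inspect the data and may create new points.

**Definition 3.** For $a>0$ and $0<b\le\infty$, let
$$\mathcal E_s(n,m)=\inf_T\ \sup_{(P,\Pi)}h^2\big(TP,\Pi^{\otimes m}\big).$$
The supremum is over all pairs for which the data are of type $(s,k^{-a})$ and $\mu_i\le i^{-b}$ for all $i\le n$. We set $i^{-\infty}=0$.

**Theorem 2.** *For $s\in\{0,1,2\}$ and $2\le m\le n$,*
$$\mathcal E_s(n,m)\asymp\min\Big\{1,\ m\Big(\frac mn\Big)^{a+s}+\frac m{n^b}\Big\},$$
*with constants depending only on $a$ and $b$. In particular, $m$ iid observations can be simulated with vanishing error if and only if*
$$m=o\Big(\min\big\{n^{\frac{a+s}{a+s+1}},\ n^b\big\}\Big).$$
*For $b=\infty$, the same holds when the data are required to be stationary.*

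**Remark 2.2.** With total variation in place of $h^2$, the quantity $\mathcal E_s$ is a deficiency in the sense of Le Cam (1964), and the threshold for $m$ is the same. The analogous question for iid input is the sample amplification problem (Axelrod et al., 2022).

**Remark 2.3.** Do, Nguyen and Ho assume $\varphi(k)=O(1/k)$ and $\mu_i=O(i^{-1/2})$. At this mixing rate and without drift, blocking gives $n^{1/2}$ observations. The optimum is $n^{2/3}$, or $n^{3/4}$ under two-sided mixing. With their drift the optimum is $n^{1/2}$. By (4), the order $n^{1/2}$ is still attained when their mixing assumption is weakened to (2).

## 3 Proofs of main theorems

### 3.1 Proof of Theorem 1

The dependence between two windows is at most $\beta(q)$. We will show that forward mixing forces the $q$ points of the later window to share this amount, so that a random point carries a fraction of about $1/q$. Backward mixing does the same for the earlier window.

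Assume $\varphi\le r$. We need a class of laws that is closed under mixtures and under conditioning on the past. For an interval $I\subseteq\{1,\dots,n\}$, let $\mathcal M(I)$ be the set of laws $M$ on $\mathcal Z^I$ such that
$$|M(A\cap B)-M(A)P_I(B)|\le r(u-t)\,M(A)\tag{5}$$
whenever $t<u$ are in $I$, the event $A$ depends on coordinates up to $t$, and $B$ depends on coordinates from $u$ on. Denote the coordinates by $z_i$, and put $\rho(k)=\sqrt{8r(k)}$.

**Lemma 1.** *The set $\mathcal M(I)$ is convex and contains $P_I$. For $M\in\mathcal M(I)$, the following hold.*

*(a) If $I'\subseteq I$ is an interval and $U$ is a function of the coordinates preceding $I'$, then the law of $z_{I'}$ given $U$ belongs to $\mathcal M(I')$ almost surely.*

*(b) Let $\zeta_1,\zeta_2$ be the coordinate vectors on two subintervals at distance at least $k$, with $\zeta_1$ the earlier one. Let $U$ be a function of $\zeta_1$. Conditionally on $U$, square-integrable functions of $\zeta_1$ and of $\zeta_2$ have correlation at most $\rho(k)$.*

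*In both parts, $U$ may be constant.*

*Proof.* Condition (5) consists of inequalities that are linear in $M$, and $P_I$ satisfies them because $\varphi\le r$.

For (a), apply (5) to $A\cap\{U\in H\}$ for all measurable $H$. This gives (5) for the conditional law almost surely, for each fixed pair $A,B$. Take $A,B$ in countable generating algebras and extend by the monotone class theorem.

For (b), condition (5) says that the law of $\zeta_2$ given $\zeta_1$ is almost surely within $r(k)$ of a fixed measure. The law of $\zeta_2$ given $U$ is an average of these laws, so it is also within $r(k)$ of that measure. Thus, given $U$, the $\varphi$-coefficient from $\zeta_1$ to $\zeta_2$ is at most $2r(k)$. The claim follows from the inequality $|\mathrm{Corr}|\le2\sqrt\varphi$ (Ibragimov, 1962). ∎

Variance bounds of the next kind are due to Ibragimov (1975) and Utev (1991). We include a proof of the version we need.

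**Lemma 2.** *There is an absolute constant $C_0$ such that, for $|I|\le q$, $M\in\mathcal M(I)$ and square-integrable $g_i$,*
$$\operatorname{Var}_M\sum_{i\in I}g_i(z_i)\le C_0\Gamma(q)\sum_{i\in I}\operatorname{Var}_Mg_i(z_i).$$

*Proof.* Let $V(\ell)\le\ell$ be the best constant for intervals of length at most $\ell$. Suppose $\ell\ge64$. Pad the sum with zero terms, number its terms $1,\dots,\ell$, and put $v=\sum_i\operatorname{Var}g_i$ and $k=\lfloor\sqrt\ell\rfloor$.

The range $(\ell/4,3\ell/4]$ contains at least $\sqrt\ell/4$ disjoint blocks of length $k$. In one of them the variances add up to at most $4v/\sqrt\ell$. This block and the two pieces beside it have length at most $\ell'=\lfloor3\ell/4\rfloor$. By Lemma 1, the standard deviation of the whole sum is at most
$$\sqrt{(1+\rho(k))V(\ell')v}+\sqrt{4V(\ell')v/\sqrt\ell}.$$
Therefore
$$V(\ell)\le V(\ell')\exp\big(2\rho(\lfloor\sqrt\ell\rfloor)+4\ell^{-1/4}\big).$$
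Iterate from $\ell=q$ until the length falls below $64$. Each range $[4^i,4^{i+1})$ is visited at most five times, and in it $\lfloor\sqrt\ell\rfloor\ge2^i$. Since $10\sqrt8<30$, the lemma follows. ∎

We will use variance bounds in a dual form. If each $g_i$ is a conditional expectation of the same variable $G$, then
$$\operatorname{Var}\sum_i g_i\le c\sum_i\operatorname{Var}g_i\quad\Longrightarrow\quad\sum_i\operatorname{Var}g_i\le c\operatorname{Var}G.\tag{6}$$
This follows from $\sum_i\operatorname{Var}g_i=\operatorname{Cov}(G,\sum_i g_i)$ and the Cauchy–Schwarz inequality.

A *run* $R$ is a nonempty set of consecutive windows. Let $I(R)$ be the smallest interval containing them, and let $J(R)$ be the set of indices drawn from them. Put
$$\kappa_k=\frac{C_0\Gamma(q)}q\,(1+\rho(q))^k.$$
The next lemma is the main step. For product measures, an inequality of this type is Theorem 1.2 of Galicza and Pete (2020). Passing from one coordinate to many resembles the spectral independence method (Anari et al., 2020). That method needs a variance bound under every conditioning, while we may condition only on the past.

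**Lemma 3.** *If $R$ has at most $2^k$ windows, $M\in\mathcal M(I(R))$ and $G\in L^2(M)$, then*
$$\mathbb E_J\operatorname{Var}_M\mathbb E_M[G\mid z_{J(R)}]\le\kappa_k\operatorname{Var}_MG.$$

*Proof.* For a single window, the left side equals $q^{-1}\sum_i\operatorname{Var}\mathbb E[G\mid z_i]$. By Lemma 2 and (6), this is at most $\kappa_0\operatorname{Var}G$.

Otherwise, use induction on $k$. Split $R$ into an earlier run $R_1$ and a later run $R_2$, each with at most $2^{k-1}$ windows. Write $\zeta_j=z_{I(R_j)}$ and $U_j=z_{J(R_j)}$. For fixed $J$, set
$$G_1=\mathbb E[G\mid\zeta_1],\qquad G_2=\mathbb E[G\mid U_1,\zeta_2].$$
The law of total variance gives
$$\operatorname{Var}\mathbb E[G\mid U_1,U_2]=\operatorname{Var}\mathbb E[G_1\mid U_1]+\mathbb E\operatorname{Var}\big(\mathbb E[G_2\mid U_1,U_2]\bigm|U_1\big).$$
Apply the induction hypothesis to the first term under the law of $\zeta_1$, averaging over $J(R_1)$. Apply it to the second term under the law of $\zeta_2$ given $U_1$, averaging over $J(R_2)$. Lemma 1(a) permits both applications, and we obtain
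$$\mathbb E_J\operatorname{Var}\mathbb E[G\mid U_1,U_2]\le\kappa_{k-1}\,\mathbb E_J\big[\operatorname{Var}G_1+\mathbb E\operatorname{Var}(G_2\mid U_1)\big].\tag{7}$$

Given $U_1$, the variables $G_1$ and $G_2$ are the conditional expectations of $G$ on $\zeta_1$ and on $\zeta_2$. By Lemma 1(b), their conditional correlation is at most $\rho(q)$. Hence (6) yields
$$\operatorname{Var}(G_1\mid U_1)+\operatorname{Var}(G_2\mid U_1)\le(1+\rho(q))\operatorname{Var}(G\mid U_1).$$
Also $\operatorname{Var}G_1=\operatorname{Var}\mathbb E[G\mid U_1]+\mathbb E\operatorname{Var}(G_1\mid U_1)$. For every $J$, the bracket in (7) is therefore at most
$$\operatorname{Var}\mathbb E[G\mid U_1]+(1+\rho(q))\,\mathbb E\operatorname{Var}(G\mid U_1)\le(1+\rho(q))\operatorname{Var}G.\qquad∎$$

To turn variances into distances, we use Le Cam's divergence
$$D(Q,Q')=\frac12\int\frac{(dQ-dQ')^2}{dQ+dQ'},\qquad h^2\le D\le\|Q-Q'\|_{\rm TV}.$$
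For random elements $U,U'$, let $D(U;U')$ be the divergence between their joint law and the product of their laws. It is symmetric in $U,U'$. As for any $f$-divergence, it cannot increase when $U$ is replaced by a function of $U$, and
$$D(U;U')=\mathbb E\,D\big(\mathrm{Law}(U'\mid U),\mathrm{Law}(U')\big).\tag{8}$$

**Lemma 4.** *Let the data be of type $(s,r)$ with $s\in\{1,2\}$. If $R_1,R_2$ are disjoint runs with at most $2^k$ windows each, then*
$$\mathbb E_J\,D\big(Z_{J(R_1)};Z_{J(R_2)}\big)\le\kappa_k^s\,\beta(q).$$

*Proof.* Let $R_2$ be the later run. For $Q,Q'\in\mathcal M(I(R_2))$, put
$$M=\frac{Q+Q'}2,\qquad G=\frac{d(Q-Q')}{d(Q+Q')}.$$
Then $M\in\mathcal M(I(R_2))$ by convexity, and $\operatorname{Var}_MG=D(Q,Q')$. For any set $S$ of coordinates, $\mathbb E_M[G\mid z_S]=d(Q_S-Q'_S)/d(Q_S+Q'_S)$. Lemma 3 therefore gives
$$\mathbb E_J\,D\big(Q_{J(R_2)},Q'_{J(R_2)}\big)\le\kappa_kD(Q,Q').\tag{9}$$

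Write $\zeta_j=Z_{I(R_j)}$ and $U_j=Z_{J(R_j)}$. By Lemma 1(a), we may take $Q=\mathrm{Law}(\zeta_2\mid\zeta_1)$ and $Q'=\mathrm{Law}(\zeta_2)$. Averaging (9) over $\zeta_1$ and using (8), we get
$$\mathbb E_JD(\zeta_1;U_2)\le\kappa_kD(\zeta_1;\zeta_2)\le\kappa_k\beta(q).$$
Since $D(U_1;U_2)\le D(\zeta_1;U_2)$, this settles $s=1$.

For $s=2$, the time-reversed sequence also satisfies $\varphi\le r$. Fix $J(R_2)$. In reversed time, $U_2$ is a function of coordinates preceding $I(R_1)$. The reversed form of (9) thus applies to $\mathrm{Law}(\zeta_1\mid U_2)$ and $\mathrm{Law}(\zeta_1)$. It gives
$$\mathbb E_{J(R_1)}D(U_1;U_2)\le\kappa_kD(\zeta_1;U_2).$$
Averaging over $J(R_2)$ finishes the proof. ∎

We now prove (3). Splitting off one coordinate at a time shows that, for every $J$, the total variation distance between the two laws in (3) is at most $(m-1)\beta(q)$. This proves the case $s=0$. After enlarging $C$, it also covers the finitely many $q$ with $\rho(q)>1/3$.

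Suppose then that $s\ge1$ and $\rho(q)\le1/3$. Partition the windows into consecutive runs of $2^k$ windows, the last possibly shorter. Let $Q^{(k)}$ be the product of the laws $P_{J(R)}$ over these runs. Then $Q^{(0)}=\bigotimes_wP_{J_w}$, and $Q^{(k)}=P_J$ once $2^k\ge m$.

Passing from $k$ to $k+1$ merges at most $m2^{-k}$ pairs of runs. Since $h^2$ is subadditive over products, Lemma 4 gives
$$\mathbb E_Jh^2\big(Q^{(k)},Q^{(k+1)}\big)\le m2^{-k}\kappa_k^s\beta(q)\le m\beta(q)\Big(\frac{C_0\Gamma(q)}q\Big)^s\Big(\frac89\Big)^k.$$
The square roots of these bounds are summable in $k$. The triangle inequality for $h$ and Minkowski's inequality give (3).

Finally, $q\ge n/(4m)$, so
$$\mathbb E_Jh^2\Big(\bigotimes_wP_{J_w},\Pi^{\otimes m}\Big)\le\mathbb E_J\sum_w\mu_{J_w}\le\frac{4m}n\sum_{i=1}^n\mu_i.$$
The triangle inequality and the convexity of $h^2$ give (4). ∎

### 3.2 Proof of Theorem 2

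For the upper bound, we may assume $m\le n/4$, since otherwise the claimed order is a constant. Apply Theorem 1 to the last $\lceil n/2\rceil$ observations. For these, $q\ge n/(8m)$, $\beta(q)\le q^{-a}$ and $\mu_i=O(n^{-b})$, and $\Gamma$ is bounded. Thus (4) gives the result.

For the lower bound, we build dependence that no procedure can see. A *tag process* is a stationary sequence $(\xi_i)_{i\in\mathbb Z}$ of finite lists, generated in two steps.

1. A random pattern specifies the length of each list and which entries are copies of one another. The first entry of each list has no other copy, and the expected length $\bar L$ is finite.
2. Each class of copies receives an independent uniform value in $\{1,\dots,N\}$, called its tag.

The pattern does not depend on $N$. Two different indices are *linked* if the pattern gives their lists a common entry.

**Lemma 5.** *Suppose a tag process is of type $(s,r)$ for every $N$. Suppose also that every fixed $m$-element subset of $\{1,\dots,n\}$ contains a linked pair with probability at least $\lambda$. Then every procedure $T$ satisfies*
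$$\sup h^2(TP,\Pi^{\otimes m})\ge\lambda/2,$$
*where the supremum is over stationary data of type $(s,r)$ with marginal $\Pi$.*

*Proof.* There are countably many possible lists $x$. Give them independent labels $\iota(x)$ drawn from a nonatomic law on $\mathcal Z$, and put $Z_i=\iota(\xi_i)$. The map $\iota$ is almost surely injective. For fixed injective $\iota$, the data are stationary and of type $(s,r)$, with some marginal $\Pi_\iota$.

Let $F_\iota\subseteq\mathcal Z^m$ be the complement of
$$\{(\iota(x_1),\dots,\iota(x_m)):\text{no two of the lists }x_1,\dots,x_m\text{ share a value}\}.$$
Two independent lists share a value with probability at most $\bar L^2/N$. Hence $\Pi_\iota^{\otimes m}(F_\iota)\le m^2\bar L^2/N$.

Now let $\iota$ be random, and let $O$ be the output of $T$. With probability at least $1-n^2/N$, the lists $\xi_1,\dots,\xi_n$ are distinct. Condition on any such value of $(\xi_1,\dots,\xi_n)$. Then $Z_1,\dots,Z_n$ are iid labels, so the conditional law of
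$$S=\{i\le n:Z_i\text{ is a coordinate of }O\}$$
does not depend on that value. The labels of all other lists are independent of $O$, so almost surely none of them occurs in $O$.

It follows that $O\notin F_\iota$ requires that $|S|=m$ and that no two lists indexed by $S$ share a value. For each fixed $m$-element set, the latter event has probability at most $1-\lambda$. Therefore
$$\mathbb P(O\in F_\iota)\ge\lambda-n^2/N.$$
This inequality also holds for some fixed injective $\iota$. Apply (1) to $F_\iota$ and let $N\to\infty$. ∎

We construct one tag process for each $s$, leaving the private first entries implicit. Let $\ell=\lceil4n/m\rceil$ and fix $S=\{i_1<\dots<i_m\}\subseteq\{1,\dots,n\}$. The gaps $g_j=i_{j+1}-i_j$ sum to less than $n$, so fewer than $m/4$ of them exceed $\ell$. Thus at least $m/4$ gaps are at most $\ell$. Call these gaps *short*.

**The case $s=2$: linked pairs.** Each list $\xi_i$ has one entry for every $j$ with $1\le|i-j|\le\ell$. Independently for each such pair $\{i,j\}$, the two corresponding entries are copies with probability $p=r(\ell)/\ell^2$.

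At most $\ell^2$ pairs have one end at or before time $t$ and the other end after it. Given $\xi_{\le t}$, the later entries of these pairs are independent, each within distance $p$ of uniform. The remaining future entries are independent of these entries and of the past. Hence $\varphi(k)\le\ell^2p=r(\ell)$ for all $k$. Also $\varphi(k)=0$ for $k>\ell$, so $\varphi\le r$. By symmetry, $\varphi^\leftarrow\le r$.

The ends of each short gap are linked with probability $p$, independently. We may therefore take
$$\lambda=1-\exp\Big(-\frac{m\,r(\ell)}{4\ell^2}\Big).$$

**The case $s=1$: records of the past.** Each list $\xi_i$ contains a new tag $u_i$. Independently, each index is marked with probability $p=r(\ell)/\ell$. The list of a marked index $i$ also contains copies of $u_{i-1},\dots,u_{i-\ell}$.

The event that none of $t+1,\dots,t+\ell$ is marked has probability at least $1-\ell p$ and is independent of $\xi_{\le t}$. On this event, $\xi_{>t}$ depends only on variables attached to indices after $t$. Thus all conditional laws of the future share a common component of mass at least $1-r(\ell)$. This gives $\varphi(k)\le r(\ell)$ for all $k$. Again $\varphi(k)=0$ for $k>\ell$, so $\varphi\le r$.

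The ends of a short gap are linked whenever its right end is marked. We may therefore take
$$\lambda=1-\exp\Big(-\frac{m\,r(\ell)}{4\ell}\Big).$$

**The case $s=0$: persistent tags.** Here $r(k)=k^{-a}$. Each index $i$ has a new tag $u_i$ and an independent integer lifetime $L_i\ge0$ with
$$\mathbb P(L_i\ge v)=c\,v^{-a-1}\quad(v\ge1),\qquad c=\frac a{2a+2}.$$
The tag $u_i$ appears in $\xi_i,\dots,\xi_{i+L_i}$. The expected length of a list is finite.

Delete from $\xi_{\ge t+k}$ all tags created at or before time $t$. The result is independent of $\xi_{\le t}$. It differs from $\xi_{\ge t+k}$ with probability at most $c\sum_{v\ge k}v^{-a-1}\le k^{-a}/2$. The triangle inequality then gives $\beta(k)\le k^{-a}$.

Put $i_0=-\infty$ and $g_0=\infty$. For $1\le j<m$, an index $i\in(i_{j-1},i_j]$ links $i_j$ to $i_{j+1}$ if $L_i\ge i_{j+1}-i$. These events involve different indices, so they are independent. Their probabilities add up to
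$$\Lambda=c\sum_{j=1}^{m-1}\ \sum_{v=g_j}^{g_j+g_{j-1}-1}v^{-a-1}\ \ge\ \frac ca\sum_{j=1}^{m-1}\Big(g_j^{-a}-(g_j+g_{j-1})^{-a}\Big).$$
By convexity, $(g+g')^{-a}\le2^{-a-1}(g^{-a}+g'^{-a})$ and $\sum_{j=1}^{m-1}g_j^{-a}\ge(m-1)^{a+1}n^{-a}$. Hence
$$\Lambda\ge\frac ca(1-2^{-a})\frac{(m-1)^{a+1}}{n^a},$$
and we may take $\lambda$ to be $1-e^{-x}$, where $x$ is this lower bound.

In all three cases, Lemma 5 with $r(k)=k^{-a}$ gives
$$\mathcal E_s(n,m)\gtrsim\min\{1,\ m(m/n)^{a+s}\},$$
using only stationary data.

It remains to treat the drift when $b<\infty$. Fix distinct points $z,z'$ and let $Z_1=\dots=Z_n=z$. These data are admissible for both targets $\delta_z$ and $(1-n^{-b})\delta_z+n^{-b}\delta_{z'}$. The $m$-fold products of these targets are at squared Hellinger distance $1-(1-n^{-b})^{m/2}$. By the triangle inequality, $\mathcal E_s(n,m)$ is at least a quarter of this, which is of order $\min\{1,mn^{-b}\}$. Taking the larger of the two lower bounds completes the proof. ∎

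**Remark 3.1.** The randomness of the positions is necessary. Given a fixed set $S$, choose at least $m/8$ short gaps with no common ends. Let the data be iid from a nonatomic law, except that the two ends of each chosen gap are made equal, independently, with probability $r(\ell)$. Each cut between consecutive times separates at most one chosen pair, so these identically distributed data are of type $(2,r)$. Yet $Z_S$ contains a tie with probability at least $1-e^{-mr(\ell)/8}$. For $r(k)=k^{-a}$, no fixed choice of positions improves on $n^{a/(a+1)}$.

## 4 Discussion and conclusion

At mixing rate $k^{-a}$ and without drift, $n$ observations are worth $n^{a/(a+1)}$, $n^{(a+1)/(a+2)}$ or $n^{(a+2)/(a+3)}$ iid observations, according to whether the data are $\beta$-mixing, $\varphi$-mixing, or $\varphi$-mixing in both directions. Drift at rate $i^{-b}$ caps this number at $n^b$. The same jittering procedure attains all of these orders. The lower bounds for $s=1,2$ hold for every rate $r$, so the exponents $1/2$ and $2/3$ in Remark 2.1 are optimal when $r$ decays more slowly than every power.

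These sample sizes are the price of preserving all iid guarantees at once. A particular task, such as estimating a mean or bounding the uniform deviation over one class of networks, may use the data more efficiently. Our lower bounds also rely on observations that can take many values, and we have not determined the answer for a fixed finite alphabet. When (2) fails, the exact form of the $q^{o(1)}$ factor in Theorem 1 is left open.
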